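# Formally Biorthogonal Polynomials and Stable Recurrences without Look-Ahead for General Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Levinson algorithm solves a nested family of Toeplitz systems, and generates the associated formally biorthogonal polynomials, in $\mathcal O(n^2)$ operations. It is unreliable if some leading submatrix is ill-conditioned. Look-ahead recurrences jump over such submatrices, at a cost that grows with the length of the jumps. We present regularized recurrences of fixed length that make no jumps and cannot break down. Let the data be scaled to size one, let $0<\delta\le 1/2$, and let the unit roundoff be at most a small constant times $\delta^2/n^4$. Then the polynomials of all degrees up to $n$ and the solutions of all nested systems are obtained in $\mathcal O(n^2)$ operations, each with a normwise, unstructured backward error of at most $2\delta$. Nothing is assumed about any submatrix. The recurrences also allow rows and columns to be added or removed at any border, and so they cover Hankel systems and arbitrary paths in the Padé table. A variant with $\mathcal O(\log(n/\varepsilon))$-bit arithmetic attains backward error $\varepsilon$ relative to each individual nonzero leading submatrix, again in $\mathcal O(n^2)$ operations.

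## 1 Introduction

Real or complex numbers $t_{-n},\dots,t_n$ determine the Toeplitz matrices
$$T_m=[\,t_{i-j}\,]_{i,j=0,\dots,m},\qquad m=0,1,\dots,n. \tag{1.1}$$
This paper deals with the nested systems
$$T_mx_m=b_m,\qquad b_m=[\,\sigma_0\ \ \sigma_1\ \cdots\ \sigma_m\,]^T,\qquad m=0,1,\dots,n, \tag{1.2}$$
and with the *formally biorthogonal polynomials* (FBOPs) that belong to (1.1). The whole family is needed, for example, when the order of a linear predictor or of a Padé approximant is not known in advance.

If every $T_m$ is nonsingular, Levinson's algorithm [18] delivers the family in $\mathcal O(n^2)$ operations. In exact arithmetic, singular submatrices are no real obstacle [15], even along general paths in the Padé table [3]. The difficulty lies with submatrices that are nearly singular.

The traditional remedy is look-ahead [6]. Freund and Zha [9, Theorem 4.3] proved recurrences that link consecutive members of an arbitrary subsequence of the regular FBOPs, so that the ill-conditioned members can be left out. A jump of length $h$ requires linear systems of order $h$, and the error analysis was left open. Gutknecht and Hochbruck [13] gave related recurrences in the Padé table. Weak stability was proved for look-ahead methods by Cabay and Meleshko [5] and Beckermann [1] in the Hankel case, and by Van Barel and Bultheel [20] in the block Toeplitz case. These methods produce results only at the well-conditioned indices, and their $\mathcal O(n^2)$ operation counts assume short jumps. Bojanczyk, Brent, and de Hoog [4] remarked that look-ahead appears to need $\mathcal O(n^3)$ work in the worst case.

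For a *single* system more is known. There are $\mathcal O(n^2)$ solvers with stability proofs [4, 7, 12], and superfast solvers based on low-rank compression [2, 22]. None of them is recursive in the order. Applied to each member of (1.2), the former cost $\mathcal O(n^3)$ operations, and the latter cost $n^2$ times logarithmic factors in $n$ and in the accuracy.

In this paper, we show that the whole family can be computed stably in $\mathcal O(n^2)$ operations in the worst case. This order is optimal, since the output has order $n^2$ entries. We are not aware of an earlier result of this kind. Our recurrences go beyond [9, Theorem 4.3] in three respects.

1. They visit every degree, and each step costs $\mathcal O(n)$ operations, whatever the conditioning of the submatrices.
2. They come with a complete rounding error analysis. For scaled data and unit roundoff $u\le c\,\delta^2/n^4$, every output has backward error at most $2\delta$ (Theorem 5.3 and Corollary 6.1). With $\mathcal O(\log(n/\varepsilon))$ bits, the backward error is at most $\varepsilon$ relative to each individual nonzero $T_m$ (Theorem 6.2).
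3. They are not confined to leading submatrices. Each step may add or remove a row or a column at any of the four borders.

There is a price. The recurrences contain a regularization parameter $\delta>0$, so even in exact arithmetic they give the regular FBOPs only to within an arbitrarily prescribed tolerance. A backward error $\delta$ requires about twice as many digits as $\delta$ itself. Finally, the backward perturbations need not be Toeplitz.

Several ingredients are borrowed. Fundamental systems and their one-step updates go back to Heinig and Rost [15] and Beckermann and Labahn [3], and carrying residuals along with the polynomials is the Schur–Levinson scheme [16]. Gu [12] reorthogonalizes generators in order to control their growth. Perturbation was proposed as an alternative to look-ahead by Hansen and Yalamov [14]. Regularized embeddings appear in [7, 19], and ours is quasi-definite in the sense of [21]. Following local errors through the later steps of a recurrence is the method of [5], and our Lemma 3.1 is a finite form of the Wiener–Hopf splitting [11]. What is new is a form of the recurrences in which each rounding error is amplified by only *one* factor $1/\delta$ along any path, together with the passage from regularized to backward stable solutions in Lemma 5.1.

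Section 2 fixes the notation. Section 3 introduces fundamental systems and proves two bounds for them. Section 4 contains the recurrences and their error analysis. In Section 5 we construct the FBOPs and prove the main theorem. Section 6 treats the nested systems (1.2), Section 7 discusses special cases and an example, and Section 8 closes with some remarks.

## 2 Preliminaries

### 2.1 Notation

For constant vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The matrix $J$ reverses the order of the entries of a vector. Every square Toeplitz matrix $A$ satisfies $AJ=JA^T$.

The coefficient of $\lambda^i$ in a vector or matrix Laurent polynomial $F$ is written $F[i]$. Norms, singular values, and QR factorizations of $F$ refer to the constant matrix in which all the $F[i]$ are stacked on top of each other. We also set
$$\|F\|_\infty:=\max_{|\lambda|=1}\|F(\lambda)\|,\qquad F^*(\lambda):=\sum_i F[i]^H\lambda^{-i}.$$
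By Parseval's identity, $\|Fx\|\le\|F\|_\infty\|x\|$. For a vector Laurent polynomial $\pi$, let $|\pi|:=\max_j\|\pi[j]\|$. The triangle inequality gives
$$\|F\pi\|\le N\,\|F\|\,|\pi|\qquad\text{if $\pi$ has at most $N$ nonzero coefficients.} \tag{2.1}$$

### 2.2 Bilinear Forms and FBOPs

We put $t_i=0$ for $|i|>n$ and define a bilinear form on polynomials by $\langle\lambda^i,\lambda^j\rangle=t_{i-j}$. A monic polynomial $\varphi_m$ of degree $m$ is a *right FBOP* if $\langle\lambda^i,\varphi_m\rangle=0$ for $0\le i<m$. A *left FBOP* $\psi_m$ is defined by $\langle\psi_m,\lambda^j\rangle=0$ for $0\le j<m$. They are *regular* if they exist and are unique, which happens exactly when $T_{m-1}$ is nonsingular.

More generally, consider any square contiguous submatrix
$$A=[\,t_{i-j}\,]_{l_1\le i<h_1,\ l_2\le j<h_2},\qquad h_1-l_1=h_2-l_2=m\ge1, \tag{2.2}$$
and the three systems
$$A^Ts=-[\,t_{h_1-j}\,]_{l_2\le j<h_2}, \tag{2.3a}$$
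$$As=-[\,t_{i-h_2}\,]_{l_1\le i<h_1}, \tag{2.3b}$$
$$As=[\,\sigma_i\,]_{l_1\le i<h_1}. \tag{2.3c}$$
If $l_1=l_2=0$, then $A=T_{m-1}$. In this case (2.3a) and (2.3b) determine the $m$ lower coefficients of $\psi_m$ and $\varphi_m$, and (2.3c) is a member of (1.2).

Write any of these systems as $As=g$, with $A^T$ in place of $A$ for (2.3a). We say that $\hat s$ has *backward error* at most $\rho$ if
$$\|A\hat s-g\|\le\rho\sqrt{1+\|\hat s\|^2}. \tag{2.4}$$
Indeed, with $d=(g-A\hat s)/(1+\|\hat s\|^2)$, we then have $(A+d\hat s^H)\hat s=g-d$ and $\|[\,d\hat s^H\ \ d\,]\|\le\rho$. If $A$ is nonsingular, (2.4) implies
$$\|\hat s-A^{-1}g\|\le\rho\,\|A^{-1}\|\sqrt{1+\|\hat s\|^2}. \tag{2.5}$$

### 2.3 Floating-Point Arithmetic

We use the standard model with unit roundoff $u$, without overflow or underflow [17, Sections 2.2 and 3.6]. The data and $\delta$ are floating-point numbers. The constants $c,c_0,c_1,\dots$, and those implied by $\mathcal O(\cdot)$, depend only on the block size $r$ introduced below. From Section 5 on, $r=3$.

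We need one result on Householder's method [17, Section 19.3]. Let $X$ have $L$ rows and at most $\min(L,2r)$ columns, and let $Lu$ be sufficiently small. Whatever the rank of $X$, there is a unitary $Q$ such that the computed triangular factor $R$ satisfies
$$\Bigl\|X-Q\begin{bmatrix}R\\0\end{bmatrix}\Bigr\|_F=\mathcal O(Lu)\,\|X\|_F. \tag{2.6}$$
Moreover, each explicitly computed column of the unitary factor is within $\mathcal O(Lu)$ of the corresponding column of $Q$.

## 3 Fundamental Systems Associated with Toeplitz Sections

In this section and the next, $K$ is any $r\times r$ matrix Laurent polynomial with exponents in $[-n,n]$ and $\|K\|_\infty\le2$, and $0<\delta\le1$.

### 3.1 Windows and Triples

A *window* $\omega$ consists of $2r$ integers $l_\alpha\le h_\alpha$, $\alpha=1,\dots,r$, called its *endpoints*. We compare windows endpoint by endpoint, and $\omega+j$ is obtained by adding $j$ to every endpoint. The index set and the *section* of $\omega$ are
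$$\Lambda(\omega):=\{(\alpha,i)\mid l_\alpha\le i<h_\alpha\},\qquad K_\omega:=\bigl[\,K_{\alpha\beta}[i-j]\,\bigr]_{(\alpha,i),(\beta,j)\in\Lambda(\omega)}.$$
Note that $K_{\omega+j}=K_\omega$. We call $\omega$ *$\delta$-regular* if $\|K_\omega\xi\|\ge\delta\|\xi\|$ for all $\xi$. This holds trivially if $\Lambda(\omega)$ is empty.

A *triple* $w=(x,p,q)$ is a column made of three Laurent polynomials with values in $\mathbb C^r$. Its *defect* is
$$\mathcal Ew:=Kx-p-q.$$
A *block* is a row of triples, and $\mathcal E$ acts on it column by column. We have $\|\mathcal EW\|\le3\|W\|$ and $\mathcal E(W\pi)=(\mathcal EW)\pi$ for all blocks $W$ and all Laurent polynomials $\pi$.

Each window defines two spaces of triples:
$$\mathcal U(\omega):=\{w\mid x_\alpha[i]=0\text{ for }i<l_\alpha,\ \ p_\alpha[i]=0\text{ for }i<h_\alpha\},$$
$$\mathcal L(\omega):=\{w\mid x_\alpha[i]=0\text{ for }i\ge h_\alpha,\ \ q_\alpha[i]=0\text{ for }i\ge l_\alpha\}.$$
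If $\omega\le\mu$, then $\mathcal U(\mu)\subseteq\mathcal U(\omega)$ and $\mathcal L(\omega)\subseteq\mathcal L(\mu)$. Multiplication by $\lambda$ maps $\mathcal U(\omega)$ onto $\mathcal U(\omega+1)$ and $\mathcal L(\omega)$ onto $\mathcal L(\omega+1)$.

The triples in $\mathcal U(\omega)\cap\mathcal L(\omega+1)$ are called *admissible* for $\omega$. Those with zero defect form a space $\mathcal V(\omega)$, and a basis of $\mathcal V(\omega)$ is a *fundamental system*. To each endpoint we attach two coefficients of an admissible triple.

| endpoint | lower coefficient | upper coefficient |
|---|---|---|
| $l_\alpha$ | $x_\alpha[l_\alpha]$ | $q_\alpha[l_\alpha]$ |
| $h_\alpha$ | $p_\alpha[h_\alpha]$ | $x_\alpha[h_\alpha]$ |

Suppose that a window $\mu$ arises from $\omega$ by adding 1 to the endpoints in a set $E$. For admissible $w$, the definitions give
$$\begin{aligned}w\in\mathcal U(\mu)&\iff\text{the lower coefficients at the endpoints in $E$ vanish},\\ w\in\mathcal L(\mu)&\iff\text{the upper coefficients at the endpoints not in $E$ vanish}.\end{aligned} \tag{3.1}$$

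### 3.2 Two Bounds

**Lemma 3.1** *Let $\omega$ be $\delta$-regular, and let $w=w'+w''$ with $w'\in\mathcal U(\omega)$ and $w''\in\mathcal L(\omega)$. Then*
$$\|w'\|\le\bigl(12\|w\|+4\|\mathcal Ew'\|\bigr)/\delta.$$

*Proof.* Write $w=(x,p,q)$, $w'=(x',p',q')$, and $d=\|\mathcal Ew'\|$. Then $x'=\xi+x^+$, where $\xi$ is supported on $\Lambda(\omega)$ and $x^+$ consists of the coefficients $x_\alpha[i]$ with $i\ge h_\alpha$. On $\Lambda(\omega)$ we have $p'=0$ and $q'=q$. Hence $K_\omega\xi$ is the restriction of $q+\mathcal Ew'-Kx^+$ to $\Lambda(\omega)$. It follows that $\|\xi\|\le(\sqrt5\|w\|+d)/\delta$, and so
$$\|x'\|\le\bigl((\sqrt5+1)\|w\|+d\bigr)/\delta.$$
Put $y=Kx'-\mathcal Ew'=p'+q'$. At positions $(\alpha,i)$ with $i<l_\alpha$ we have $(p',q')=(0,y)$. At all other positions, $(p',q')=(y,0)+(-q,q)$. Therefore
$$\|(p',q')\|\le2\|x'\|+d+\sqrt2\|w\|.$$
The claim follows because $3\sqrt5+3+\sqrt2<12$ and $\delta\le1$. □

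The next lemma is the key to the error analysis. It bounds polynomial coordinates with a single factor $1/\delta$, even if the two groups of columns are nearly dependent on each other.

**Lemma 3.2** *Let $\omega\le\mu\le\omega+1$ be $\delta$-regular windows. Let the columns of a block $Z$ be divided into two groups $Z^{\rm I}$ and $Z^{\rm II}$, each with singular values at least $1/2$. Assume that the columns of $Z^{\rm I}$ lie in $\mathcal U(\omega)\cap\mathcal L(\mu)$, that those of $Z^{\rm II}$ lie in $\mathcal U(\mu)\cap\mathcal L(\omega+1)$, and that $\|\mathcal EZ\|\le\delta/(48N)$. Then every $\pi$ with at most $N$ nonzero coefficients satisfies*
$$|\pi|\le144\,\|Z\pi\|/\delta.$$

*Proof.* Partition $\pi$ like $Z$, and set
$$\nu_{2j}=\omega+j,\quad \nu_{2j+1}=\mu+j,\qquad w_{2j}=\lambda^jZ^{\rm I}\pi^{\rm I}[j],\quad w_{2j+1}=\lambda^jZ^{\rm II}\pi^{\rm II}[j].$$
The $\nu_i$ form a nondecreasing chain of $\delta$-regular windows. Moreover, $w_i\in\mathcal U(\nu_i)\cap\mathcal L(\nu_{i+1})$ and $\sum_iw_i=Z\pi$. The tail $S_i=\sum_{k\ge i}w_k$ therefore lies in $\mathcal U(\nu_i)$, while $Z\pi-S_i\in\mathcal L(\nu_i)$.

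Each tail has the form $Z\pi'$, where $\pi'$ is $\pi$ with some entries set to zero. By (2.1), $\|\mathcal ES_i\|\le\delta|\pi|/48$, and Lemma 3.1 gives
$$\|S_i\|\le12\|Z\pi\|/\delta+|\pi|/12.$$
Since $w_i=S_i-S_{i+1}$, we obtain, for every $j$,
$$\|\pi[j]\|\le2\bigl(\|w_{2j}\|^2+\|w_{2j+1}\|^2\bigr)^{1/2}\le72\|Z\pi\|/\delta+|\pi|/2.$$
Taking the maximum over $j$ completes the proof. □

## 4 Recurrence Relations for Fundamental Systems

A *walk* is a sequence of windows $\omega_0,\dots,\omega_M$ in which all endpoints of $\omega_0$ are zero, and each $\omega_{k+1}$ arises from $\omega_k$ by raising or lowering one endpoint by 1. We assume $M\ge1$ and set
$$N:=n+M+1.$$

### 4.1 The Recurrences

**Algorithm 4.1** (Fundamental systems along a walk)

0) With $K^+=\sum_{i\ge0}K[i]\lambda^i$ and $K^-=K-K^+$, compute a QR factorization
$$\begin{bmatrix}I&0\\K^+&I\\K^-&-I\end{bmatrix}=W_0R. \tag{4.1}$$

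For $k=0,1,\dots,M-1$, let $e$ be the endpoint of $\omega_k$ that moves, and do:

1) If $e$ is raised, let $B\in\mathbb C^{(2r-1)\times2r}$ contain the upper coefficients of $W_k$ at the endpoints other than $e$. Let the row $f$ contain the lower coefficients of $W_k$ at $e$, and set $D_k=\operatorname{diag}(\lambda,1,\dots,1)$. If $e$ is lowered, exchange "upper" and "lower", and replace $\lambda$ by $\lambda^{-1}$.

2) From QR factorizations of $B^H$ and $f^H$, obtain a unit vector $a$ with $Ba=0$ and a matrix $C'\in\mathbb C^{2r\times(2r-1)}$ with orthonormal columns and $fC'=0$. Set $C_k=[\,a\ \ C'\,]$.

3) Compute $Z_k=[\,z_k\ \ Z_k'\,]=W_kC_k$. Overwrite the coefficients $Ba$ of $z_k$ and the coefficients $fC'$ of $Z_k'$ with exact zeros.

4) Compute a QR factorization $Z_kD_k=W_{k+1}R_k$.

All QR factorizations use Householder's method. For $W_k$ we store only the coefficients with $|i|\le n+k$ that admissibility for $\omega_k$ permits to be nonzero, and the factorizations in steps 0) and 4) act on these stored rows. Each step shifts by at most one position, so the range $|i|\le n+k$ suffices. The following lemma shows that nothing else is lost, with or without rounding errors.

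**Lemma 4.2** *Let $\mu_k=\omega_{k+1}$ if $e$ is raised, and $\mu_k=\omega_{k+1}+1$ if $e$ is lowered. Then $\omega_k\le\mu_k\le\omega_k+1$. One of the groups $z_k$, $Z_k'$ lies in $\mathcal U(\omega_k)\cap\mathcal L(\mu_k)$, and the other lies in $\mathcal U(\mu_k)\cap\mathcal L(\omega_k+1)$. The columns of $Z_kD_k$ are admissible for $\omega_{k+1}$.*

*Proof.* The block (4.1) is admissible for $\omega_0$, so we may assume inductively that $W_k$, and hence $Z_k$, is admissible for $\omega=\omega_k$. Write $\mu=\mu_k$.

If $e$ is raised, (3.1) with $E=\{e\}$ gives $z_k\in\mathcal L(\mu)$ and $Z_k'\subset\mathcal U(\mu)$. Thus $\lambda z_k$ and $Z_k'$ lie in $\mathcal U(\mu)\cap\mathcal L(\mu+1)$.

If $e$ is lowered, let $E$ consist of all the other endpoints. Then (3.1) gives $z_k\in\mathcal U(\mu)$ and $Z_k'\subset\mathcal L(\mu)$. Thus $\lambda^{-1}z_k$ and $Z_k'$ lie in $\mathcal U(\mu-1)\cap\mathcal L(\mu)$. □

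**Theorem 4.3** *Let all windows of the walk be $\delta$-regular. In exact arithmetic, every $R_k$ is nonsingular, and $W_k$ is an orthonormal basis of $\mathcal V(\omega_k)$.*

*Proof.* The block (4.1) has zero defect and full column rank, so $\mathcal EW_0=0$. If $\mathcal EW_k=0$, then $\mathcal EZ_k=0$, and Lemmas 4.2 and 3.2 show that $Z_kD_kv\ne0$ for every constant $v\ne0$. Hence $R_k$ is nonsingular and $\mathcal EW_{k+1}=0$.

It remains to check that $\dim\mathcal V(\omega_k)\le2r$. If all $2r$ lower coefficients of $w\in\mathcal V(\omega_k)$ vanish, then $w\in\mathcal U(\omega_k+1)\cap\mathcal L(\omega_k+1)$. Lemma 3.1, applied to $0=w+(-w)$, gives $w=0$. □

### 4.2 Rounding Errors

From now on, $W_k$, $C_k$, $Z_k$, and $R_k$ denote the computed quantities.

**Lemma 4.4** *There is a constant $c$ such that the following holds with $\eta=cNu$, provided that $Nu$ is sufficiently small. The singular values of each of $W_k$, $z_k$, and $Z_k'$ lie in $[1-\eta,1+\eta]$. Furthermore, $\|C_k\|\le2$, $\|\mathcal EW_0\|\le\eta$, and*
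$$Z_k=W_kC_k+F_k,\qquad Z_kD_k+G_k=W_{k+1}R_k,\qquad\|F_k\|_F,\ \|G_k\|_F\le\eta. \tag{4.2}$$

*Proof.* The stored blocks have $\mathcal O(N)$ rows. By Section 2.3, each $W_k$ is within $\mathcal O(Nu)$ of a block with orthonormal columns, regardless of the earlier steps. Likewise, $a$ and $C'$ are each within $\mathcal O(u)$ of a matrix with orthonormal columns, and (2.6) gives $\|Ba\|+\|fC'\|=\mathcal O(u)$. The product and the overwriting in step 3) therefore cause an error $\|F_k\|_F=\mathcal O(u)$. This proves the statements on $C_k$, $F_k$, and the singular values. The bound for $G_k$ follows from (2.6).

The left-hand side $X$ of (4.1) contains $\operatorname{diag}(I,-I)$ in its rows $x[0]$ and $q[0]$, and $\|X\|\le3$. Hence $X+G=W_0R$ with $\|G\|=\mathcal O(Nu)$ and $\|R^{-1}\|\le2$. Since $\mathcal EX=0$, we get $\|\mathcal EW_0\|\le6\|G\|$. □

Observe that (4.2) charges both errors to $Z_k$, which is the block controlled by Lemma 3.2.

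**Theorem 4.5** *There are constants $c_0,c_1>0$ with the following property. If all windows of the walk are $\delta$-regular and*
$$u\le c_0\,\delta^2/N^4, \tag{4.3}$$
*then for $k=0,\dots,M$, and for every block $Z$ formed from $W_k$ by steps 1)–3),*
$$\|\mathcal EW_k\|,\ \|\mathcal EZ\|\ \le\ c_1N^3u/\delta\ \le\ \delta/(100N). \tag{4.4}$$

*Proof.* Choose $c_0$ so small that Lemma 4.4 applies and $\eta\le10^{-6}\delta^2/N^3$. Put $\zeta=900N^2\eta/\delta$. We show by induction on $m$ that $\|\mathcal EW_m\|\le\zeta$. This suffices, since $\|\mathcal EW_k\|\le\zeta$ and (4.2) imply
$$\|\mathcal EZ\|\le2\zeta+3\eta\le3\zeta\le\delta/(100N). \tag{4.5}$$

The case $m=0$ is part of Lemma 4.4. Let $m\ge1$, and assume the bound for all $k<m$. By (4.5) and Lemma 4.2, Lemma 3.2 applies to $Z_0,\dots,Z_{m-1}$.

First, $R_k$ is nonsingular for $k<m$. Otherwise, some unit vector $v$ would satisfy $\|Z_kD_kv\|=\|G_kv\|\le\eta$. Since $|D_kv|\ge1/\sqrt2$, Lemma 3.2 would give $1/\sqrt2\le144\eta/\delta$, which is false.

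Now fix a unit vector $v\in\mathbb C^{2r}$, and define Laurent polynomials by
$$y_m=v,\qquad\pi_k=D_kR_k^{-1}y_{k+1},\qquad y_k=C_k\pi_k,\qquad k=m-1,\dots,0.$$
Each $\pi_k$ has at most $m-k+1\le N$ nonzero coefficients. Set $\Pi=\max_k|\pi_k|$ and $H_k=F_k+G_kD_k^{-1}$. Shifting a column does not change the Frobenius norm, so $\|H_k\|\le2\eta$. By (4.2),
$$W_{k+1}y_{k+1}=Z_k\pi_k+G_kD_k^{-1}\pi_k=W_ky_k+H_k\pi_k.$$
Summation yields the two identities
$$Z_k\pi_k=W_mv-G_kD_k^{-1}\pi_k-\sum_{k<j<m}H_j\pi_j, \tag{4.6}$$
$$W_mv=W_0y_0+\sum_{0\le j<m}H_j\pi_j. \tag{4.7}$$
From (4.6) and (2.1), we have $\|Z_k\pi_k\|\le1+\eta+2\eta N^2\Pi$. Lemma 3.2 then gives
$$\Pi\le\frac{144}\delta\bigl(1+\eta+2\eta N^2\Pi\bigr),\qquad\text{and hence}\qquad\Pi\le\frac{150}\delta.$$
Finally, we apply $\mathcal E$ to (4.7) and use $|y_0|\le2\Pi$ to obtain
$$\|\mathcal EW_mv\|\le2\eta N\Pi+6m\eta N\Pi\le6\eta N^2\Pi\le\zeta.$$
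Since $v$ was arbitrary, the induction is complete. □

## 5 An Algorithm for Constructing FBOPs

### 5.1 A Symbol All of Whose Windows Are Regular

Let $t(\lambda)=\sum t_i\lambda^i$ and $b(\lambda)=\sum\sigma_i\lambda^i$ have exponents in $[-n,n]$. We assume that
$$\|t\|_\infty\le1,\qquad\|b\|_\infty\le1,\qquad0<\delta\le1/2. \tag{5.1}$$
The first two conditions can be enforced by scaling $t$ and $b$ with powers of two, using $\|t\|_\infty\le\sum|t_i|$. We take $r=3$ and
$$K=\begin{bmatrix}\delta&t&-b\\t^*&-\delta&0\\-b^*&0&-\delta\end{bmatrix}. \tag{5.2}$$
Then $\|K\|_\infty\le\delta+\sqrt2\le2$. Every section has the form
$$K_\omega=\begin{bmatrix}\delta I&X\\X^H&-\delta I\end{bmatrix},\qquad\text{so that}\qquad K_\omega^2=\delta^2I+\operatorname{diag}(XX^H,X^HX).$$
Consequently, *every window is $\delta$-regular*, whatever the data.

We keep $l_3=h_3=0$. A window then describes the submatrix $[t_{i-j}]$ with rows $l_1\le i<h_1$ and columns $l_2\le j<h_2$. A step of a walk adds or removes one row or column at a border of this submatrix.

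Systems with the matrix $K_\omega$ yield Tikhonov-regularized solutions. These need not have small backward error when $A$ is nearly singular. The Toeplitz structure allows us to repair this.

**Lemma 5.1** *Let $A$ be a square Toeplitz matrix, and let*
$$\delta y+Av-g=d_1,\qquad A^Hy-\delta v=d_2.$$
*Then both vectors $v_\pm=v\pm J\bar y$ satisfy*
$$\|Av_\pm-g\|\le\sqrt2\,\bigl(\delta\|(y,v)\|+\|(d_1,d_2)\|\bigr),$$
*and $\max\|v_\pm\|\ge\|(y,v)\|$.*

*Proof.* We have $AJ\bar y=JA^T\bar y=J(\delta\bar v+\bar d_2)$. Thus
$$Av_\pm-g=d_1-\delta y\pm J(\delta\bar v+\bar d_2),$$
which gives the first claim. The second is the parallelogram law. □

### 5.2 The Algorithm and Its Backward Error

Suppose that the window $\omega_k$ describes a square matrix (2.2). The following procedure treats (2.3a), (2.3b), and (2.3c) for $\alpha=1$, $2$, and $3$, respectively.

**Algorithm 5.2** (FBOPs and solutions from $W_k$)

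1) Form the triple $z=(x,p,q)$ that steps 1)–3) of Algorithm 4.1 would produce as $z_k$ if $h_\alpha$ were raised.

2) Set $y=[\,x_1[i]\,]_{l_1\le i<h_1}$, $v=[\,x_2[j]\,]_{l_2\le j<h_2}$, and $\gamma=x_\alpha[h_\alpha]$. If $\alpha=1$, replace $(y,v,\gamma)$ by $(-\bar v,\bar y,\bar\gamma)$.

3) Output $\hat s=(v\pm J\bar y)/\gamma$, with the sign that gives the larger computed norm.

We can now prove our main result.

**Theorem 5.3** *There is an absolute constant $c_0>0$ with the following property. Assume (5.1), and take any walk of $M$ steps with $l_3=h_3=0$. Let $N=n+M+1$ and $u\le c_0\delta^2/N^4$. Then Algorithm 4.1 with the symbol (5.2) needs $\mathcal O(N)$ operations per step and $\mathcal O(N)$ storage. For every square submatrix (2.2) on the walk, and for each of the three systems (2.3), Algorithm 5.2 terminates in $\mathcal O(N)$ operations with a vector $\hat s$ that satisfies*
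$$\|A\hat s-g\|\le2\delta\sqrt{1+\|\hat s\|^2}. \tag{5.3}$$
*No assumption is made on the rank or the condition of any submatrix.*

*Proof.* Each step consists of operations on matrices with at most six columns and $\mathcal O(N)$ rows. This gives the counts.

Write $\omega=\omega_k$. By Lemma 4.4 and Theorem 4.5,
$$0.99\le\|z\|\le1.01,\qquad\|\mathcal Ez\|\le\delta/100.$$
By (3.1), $x$ is supported on $\Lambda(\omega)\cup\{(\alpha,h_\alpha)\}$. Furthermore, for each $\beta$, the component $p_\beta$ is supported on $i\ge h_\beta$, and $q_\beta$ on $i<l_\beta$. In particular, $p$ and $q$ have disjoint supports, so $\|z\|\le\|x\|+\|p+q\|\le3\|x\|+\|\mathcal Ez\|$. We conclude that
$$0.3\le\|x\|\le1.01,\qquad Kx=\mathcal Ez\ \text{ on }\Lambda(\omega). \tag{5.4}$$

Next, let $z^\circ$ be the triple whose only possibly nonzero coefficient is the entry $x_\alpha[h_\alpha]$ of $z$. Then $z\in\mathcal U(\omega)$ and $z^\circ-z\in\mathcal L(\omega)$. Lemma 3.1 gives $0.99\le12|\gamma|/\delta+0.04$. Hence $|\gamma|\ge\delta/13$, and step 3) is well defined.

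For $\alpha=2,3$, the second relation in (5.4) reads
$$\delta y+Av-\gamma g=d_1,\qquad A^Hy-\delta v=d_2,\qquad\|(d_1,d_2)\|\le\delta/100\le\delta\|x\|/30. \tag{5.5}$$
For $\alpha=1$, before the replacement in step 2), it reads $\delta y+Av=d_1$ and $A^Hy-\delta v-\gamma\bar g=d_2$. After conjugation and the replacement, this is (5.5) for the matrix $A^T$, with right-hand sides $\bar d_2$ and $-\bar d_1$. In all three cases, $\|x\|=\|(y,v,\gamma)\|$.

Let $v'$ be the exact vector $v\pm J\bar y$ for the selected sign. The two norms in step 3) are computed with relative error $\mathcal O(Nu)$. For small $c_0$, Lemma 5.1 therefore gives $\|v'\|\ge0.99\|(y,v)\|$ and
$$\|Av'-\gamma g\|\le\sqrt2\cdot\tfrac{31}{30}\,\delta\|x\|\le1.5\,\delta\,\|(v',\gamma)\|.$$
Thus $v'/\gamma$ has backward error at most $1.5\,\delta$. The computed $\hat s$ differs from $v'/\gamma$ by a relative error $\mathcal O(u)$ in each entry, and $\|A\|\le1$. This proves (5.3). □

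## 6 A Solver for Nested Toeplitz Systems

### 6.1 Operation Counts and Precision

The *diagonal walk* raises $h_1$ and $h_2$ alternately, and it reaches $T_m$ after $2m+2$ steps. With $M=2n+2$, Theorem 5.3 gives the following result.

**Corollary 6.1** *Assume (5.1) and $u\le c_0\delta^2/(3n+3)^4$. In $\mathcal O(n^2)$ operations and $\mathcal O(n)$ working storage, one obtains monic polynomials $\hat\varphi_m,\hat\psi_m$ for $m=1,\dots,n$ and vectors $\hat x_m$ for $m=0,\dots,n$. Each of them solves its system (2.3) with backward error at most $2\delta$.*

By (2.5), whenever $\varphi_m$ is regular, the coefficient vector of $\hat\varphi_m-\varphi_m$ satisfies
$$\|\hat\varphi_m-\varphi_m\|\le2\delta\,\|T_{m-1}^{-1}\|\,\|\hat\varphi_m\|,$$
and the same holds for $\hat\psi_m$. The bound involves no submatrix other than $T_{m-1}$. Thus a single run approximates the regular FBOPs of every subsequence allowed in [9, Theorem 4.3], at a cost that depends neither on the gaps nor on $\delta$.

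Suppose that the working precision has unit roundoff $u_0$, with $n^2u_0$ sufficiently small, and that the recurrences are run in doubled precision, $u=\mathcal O(u_0^2)$. Then $\delta$ can be taken of order $n^2u_0$, and all backward errors are $\mathcal O(n^2u_0)$. Doubled precision can be simulated with a constant number of ordinary operations [8].

### 6.2 Errors Relative to Each Subsystem

Corollary 6.1 measures all errors against the size of the complete data. For badly scaled data, one may prefer errors relative to $\|T_m\|$ and $\|b_m\|$. This costs a further constant factor in the number of digits.

**Theorem 6.2** *There is an absolute constant $c_2>0$ with the following property. Let $n\ge1$, $0<\varepsilon\le1$, and $u\le c_2\varepsilon^8/n^{12}$, and let the data in (1.1) and (1.2) be arbitrary. In $\mathcal O(n^2)$ operations and $\mathcal O(n)$ working storage, one can compute, for every $m=1,\dots,n$ with $T_m\ne0$,*

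*a) monic polynomials $\hat\varphi_m,\hat\psi_m$ of degree $m$ with backward error at most $\varepsilon\|T_m\|$;*

*b) a vector $\hat x_m$ with $\|T_m\hat x_m-b_m\|\le\varepsilon\bigl(\|T_m\|\,\|\hat x_m\|+\|b_m\|\bigr)$.*

*Proof.* Let $\tau_m\le\|T_m\|$ be the largest absolute value of a real or imaginary part of $t_{-m},\dots,t_m$. Let $\nu$ be a power of two with $4(n+1)/\varepsilon\le\nu<8(n+1)/\varepsilon$. Call $m$ *trivial* if $\nu\,\tau_{\lceil m/2\rceil}\le\tau_m$.

*Trivial indices.* Let $j=\lfloor m/2\rfloor<m$. Row $j$ and column $j$ of $T_m$ have norm at most $2(n+1)\tau_{\lceil m/2\rceil}\le\varepsilon\tau_m/2$. Hence a) holds for $\hat\varphi_m=\hat\psi_m=\lambda^m+\theta\lambda^j$ with any $\theta\ge2/\varepsilon$. Similarly, b) holds for $\theta$ times the $j$th unit vector, with any $\theta\ge2\|b_m\|/(\varepsilon\tau_m)$.

*Nontrivial indices, part a).* We treat each range $2^{i-1}<m\le2^i$, $i=0,1,\dots$, in a separate run. Let $m_*\le n$ be the largest nontrivial index in the range, if there is one. Every $m\le m_*$ in the range satisfies $m\ge\lceil m_*/2\rceil$, and so $\tau_m>\tau_{m_*}/\nu$.

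Discard the $t_j$ with $|j|>m_*$, and scale $t$ by a power of two so that
$$\frac1{8(n+1)}<\tau_{m_*}\le\frac1{4(n+1)}.$$
The assertions are invariant under this scaling. Now $\|t\|_\infty\le1$, and $\|T_m\|\ge\varepsilon/(64(n+1)^2)$ for the indices in question. Let $\delta$ be the largest power of two not exceeding $\varepsilon^2/(128(n+1)^2)$. Then
$$2\delta\le\varepsilon\min(1,\|T_m\|). \tag{6.1}$$
We follow the diagonal walk up to $T_{m_*}$, with $b=0$ in (5.2) and $N=3m_*+3$. By the choice of $c_2$, we may assume that $u$ is at most any prescribed constant times $\delta^4/N^4$. Part a) follows from Theorem 5.3 and (6.1).

*Nontrivial indices, part b).* We use bordering. Write $K_k=K_{\omega_k}$, and order the indices as the walk adds them. Let $g_k$ be the vector on $\Lambda(\omega_k)$ with $\sigma_i$ in position $(1,i)$ and zeros elsewhere. Let $x^{(k)}$ be the $x$-part of $z_k$, regarded as a vector on $\Lambda(\omega_{k+1})$. Starting from the empty vector $\xi_0$, pad $\xi_k$ with a zero and compute
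$$\xi_{k+1}=\xi_k+\theta_kx^{(k)},\qquad\theta_k=\frac{\text{last entry of }g_{k+1}-K_{k+1}\xi_k}{\text{last entry of }K_{k+1}x^{(k)}}. \tag{6.2}$$
This takes two inner products and one vector update.

By (5.4) and (4.4), the first $k$ entries of $K_{k+1}x^{(k)}$ form a vector of norm at most $c_1N^3u/\delta\le\delta/100$. On the other hand, $\|K_{k+1}x^{(k)}\|\ge0.3\,\delta$. The denominator in (6.2) therefore has modulus at least $\delta/4$, and it is computed with error $\mathcal O(Nu)$.

Fix $m\le m_*$. We claim that
$$\|g_k-K_k\xi_k\|\le k\,\delta\|b_m\|/N,\qquad k=0,\dots,2m+2. \tag{6.3}$$
Assume (6.3) for some $k<2m+2$. Since $\|g_{k+1}\|\le\|b_m\|$, we have $\|\xi_k\|\le2\|b_m\|/\delta$, and hence $|\theta_k|=\mathcal O(\|b_m\|/\delta^2)$. The new residual differs from the old one, padded with a zero, by three terms:

- $\theta_k$ times the first $k$ entries of $K_{k+1}x^{(k)}$, which is $\mathcal O(N^3u\|b_m\|/\delta^3)$;
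- a last entry caused by the rounding errors in $\theta_k$, which is $\mathcal O(Nu\|b_m\|/\delta^2)$;
- the effect of rounding in the vector update, which is $\mathcal O(u\|b_m\|/\delta^2)$.

For small $c_2$, their sum is at most $\delta\|b_m\|/N$. This proves (6.3).

Split $\xi_{2m+2}$ into its components $y$ and $v$. By (6.3), Lemma 5.1 applies with $A=T_m$, $g=b_m$, and $\|(d_1,d_2)\|\le\delta\|b_m\|$. Let $\hat x_m$ be the computed vector $v\pm J\bar y$ of larger norm. As in the proof of Theorem 5.3, we obtain
$$\|T_m\hat x_m-b_m\|\le2\delta\bigl(\|\hat x_m\|+\|b_m\|\bigr),$$
and b) follows from (6.1).

The run for the $i$th range costs $\mathcal O(4^i)$ operations, and each trivial index costs $\mathcal O(n)$. The total is $\mathcal O(n^2)$. □

## 7 Special Cases and an Example

### 7.1 Hankel Matrices and the Padé Table

Take the rows $0\le i<m$ and the columns $-m<j\le0$. Then $A=HJ$, where $H=[\,t_{i+j}\,]_{i,j=0,\dots,m-1}$ is a Hankel matrix. The system (2.3a) becomes $Hs=-[\,t_m\ \cdots\ t_{2m-1}\,]^T$, which defines the formally orthogonal polynomial of degree $m$. The system (2.3c) is a Hankel system for $Js$.

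These windows are traversed by raising $h_1$ and lowering $l_2$ alternately. Under the assumptions of Theorem 5.3, all such polynomials and solutions up to order $n$ are thus obtained in $\mathcal O(n^2)$ operations, with backward error at most $2\delta$. This is the problem treated by look-ahead in [1, 5, 10].

Next, let $t$ be a truncated power series, and take the rows $L<i\le L+m$ and the columns $0\le j<m$. Then (2.3b) states the linearized conditions for a monic denominator of the Padé approximant of type $(L,m)$. Neighboring entries of the table are a bounded number of steps apart. Hence Theorem 5.3 applies along any path, whether or not it crosses singular blocks. With one walk for each $L$, the denominators for all $L,m\le n$ cost $\mathcal O(n^3)$ operations, which is the order of the number of their coefficients.

### 7.2 An Example with a Long Jump

Let $n\ge2$, $t_0=1/2$, and $t_1=t_{-n}=1$, and let all other $t_i$ vanish. The matrix $T_n$ is circulant and has condition number at most 3. For $m<n$, however, $T_m$ is lower bidiagonal, and $T_m^{-1}$ has an entry of modulus $2^{m+1}$.

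A look-ahead method that stops only at submatrices with $\|T_m^{-1}\|\le\kappa$ must therefore reach $T_n$ by a jump of length at least $n+1-\log_2\kappa$. In [9, Algorithm 6.1], systems of that order are solved by dense Gaussian elimination. For any choice of subsequence, one either passes through very ill-conditioned submatrices or pays for a jump of nearly full length. The bounds of Corollary 6.1 and Theorem 6.2 are unaffected by such examples.

## 8 Concluding Remarks

We have given recurrences of fixed length for regularized fundamental systems of Toeplitz sections, and we have bounded their rounding errors along arbitrary walks. With $\mathcal O(\log(n/\delta))$-bit arithmetic, they deliver all FBOPs and all nested solutions of a scaled Toeplitz problem with unstructured backward error $2\delta$ in $\mathcal O(n^2)$ operations. No look-ahead strategy or condition estimate is involved.

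Our results concern worst-case orders of cost and error. The constant in the operation count is considerably larger than Levinson's, the powers of $N$ have not been optimized, and we report no numerical experiments. Like Schur-type methods, the recurrences need all the data at the start, and they do not produce the block factorization of [9]. We do not know whether the factor $\delta^2$ in (4.3) can be replaced by $\delta$ for some recurrence that does not simulate higher precision.
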